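# Mutual Look-Ahead Reasoning in Differentiable Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who learns alongside another can anticipate its opponent's next update and try to steer it. When both do so, their update rules are called *consistent* if each is right about the other. Willi, Letcher, Treutlein and Foerster (2022) left open whether consistent rules exist in general games. We show that they need not, however small the look-ahead rate $\alpha$ is. Existence fails at every $\alpha>0$ in a cubic game, and also in smooth games that are strongly monotone, zero-sum, or of common interest. We then determine how close to consistency agents can get. By following the sensitivity of beliefs through a hierarchy of level-$k$ thinkers, we show that a depth of order $1/\alpha$ gives exponentially small inconsistency in every analytic game. In the cubic game the optimum over all Lipschitz rules has exact order $\alpha^{-3}e^{-\pi/\alpha}$. A finite level attains it, although the hierarchy diverges. Finally, we give an alignment condition on the players' gradients under which exactly consistent rules exist for all small $\alpha$, in any dimension.

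## 1 Introduction

Learning algorithms often share their environment with other learning algorithms. An agent who knows this can choose its parameters with a view to what the other will learn from them. A pricing algorithm, for instance, may keep its price high because it expects a competitor's algorithm to follow.

Learning with opponent-learning awareness (LOLA) implements this idea by differentiating through one gradient step of the opponent [Foerster et al., 2018]. Two LOLA agents are both mistaken, since each takes the other for a naive learner. Willi et al. [2022] wrote down the equations under which both are right, and considered two ways to solve them. One is to pass to the limit of ever deeper reasoning. The other, called COLA, trains neural networks to minimize the residual of the equations. They left open whether a solution exists in general games.

There are reasons to expect a solution when the look-ahead rate $\alpha$ is small. The equations describe a fixed point of a map that carries a factor $\alpha$. The analogous map for agents who only anticipate is a contraction [Liu and Pavel, 2022], and experiments at small $\alpha$ report tiny residuals. We show that the expectation is false and explain why the residuals are nevertheless tiny.

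### 1.1 Our contributions

Our starting point is the analysis of look-ahead reasoning by Zhu, Zrnic and Mendler-Dünner [2025]. They bound how much of a change in beliefs survives one level of reasoning, and compound this bound along the level-$k$ hierarchy. We apply this argument to agents who steer at every level. Steering requires a derivative of the opponent's rule, so the factor per level becomes $O(\alpha k)$ in a hierarchy of depth $k$. The argument therefore stops at a depth of order $1/\alpha$. We prove that the error left at that depth can be unavoidable for every method.

**Theorem 1** (Informal). *On a compact region of any analytic game, level-$k$ thinkers with a suitable $k\asymp1/\alpha$ have consistency loss $e^{-\Omega(1/\alpha)}$. In the game*
$$L^1(x,y)=(1-x^2)\,y,\qquad L^2(x,y)=(1-y^2)\,x,\tag{1}$$
*no rule is consistent on $[-1,1]^2$ for any $\alpha>0$. As $\alpha\to0$, the best possible consistency loss there has order*
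$$\alpha^{-3}e^{-\pi/\alpha}.$$

Thus the COLA objective can have a positive floor that no network size or training budget removes.

Next, we ask when exact consistency is possible. What matters are the *steering gradients* $\nabla_2L^1$ and $\nabla_1L^2$, which describe how each player is affected by the other's parameters.

**Theorem 2** (Informal). *Suppose that on a compact region of a smooth game some function $\varphi$ satisfies*
$$\langle\nabla_2L^1,\nabla_2\varphi\rangle>0>\langle\nabla_1L^2,\nabla_1\varphi\rangle .$$
*Then for every $k$ and all sufficiently small $\alpha$, there is an exactly consistent rule on that region within $O(\alpha^{k+1})$ of the level-$k$ rule.*

Game (1) satisfies these inequalities in their weak form, so strictness cannot be dropped. In further results, we locate the equilibrium that consistent agents reach. We also show that none of the usual favorable structures (strong monotonicity, zero sum, common interest) guarantees existence, even locally.

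### 1.2 Background and related work

Opponent shaping and higher-order LOLA were introduced by Foerster et al. [2018]. Letcher et al. [2019] showed that shaping moves the fixed points of learning. The closest work to ours is Willi et al. [2022]. They prove that the limit of higher-order LOLA is consistent if the rules and their cross-derivatives converge. In particular quadratic games they find linear solutions, show non-uniqueness, and give an example of divergence. Cooijmans et al. [2023] report an experiment in which an additional level hurts. We know of no earlier existence theorem for general non-quadratic games, and no lower bound on the consistency loss.

A second line of work studies agents who predict the opponent's step but do not differentiate through it [Zhang and Lesser, 2010; Schäfer and Anandkumar, 2019; Liu and Pavel, 2022]. Mutual consistency is then a finite-dimensional equation at each parameter value. With steering it is a system of partial differential equations. Consistent conjectural variations pose a related question about best responses, which Calderone et al. [2023] study in quadratic games.

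Level-$k$ thinking comes from behavioral economics [Nagel, 1995]. On learning platforms, Zhu et al. [2025] separate anticipation from steering. They show that deeper anticipation contracts and leaves the equilibrium unchanged, while the gain from steering is controlled by an inner product of gradients. Only one side steers in their model. We borrow their recursion and their distinction to study the case where both do.

Our proofs also use classical ideas from analysis. Truncating a divergent recursion on shrinking complex domains is standard in averaging theory [Neishtadt, 1984]. For existence, we transform the consistency equations into a symmetric positive system [Friedrichs, 1958; Moser, 1966] and apply the Galerkin method of Kato [1984]. The obstruction in game (1) resembles the exponentially small radiation that rules out certain breathers [Segur and Kruskal, 1987]. We prove the versions that we need.

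## 2 Setup

We use the two-player model of Willi et al. [2022].

**Game.** Player $i\in\{1,2\}$ controls $\theta_i\in\mathbb R^{d_i}$ and has loss $L^i(\theta)$, where $\theta=(\theta_1,\theta_2)\in\mathbb R^d$. All losses are smooth, meaning $C^\infty$. We write $\nabla_i$ for the gradient in $\theta_i$ and $\xi=(\nabla_1L^1,\nabla_2L^2)$.

**Look-ahead.** An *update rule* $f=(f_1,f_2)$ prescribes the dynamics $\theta\mapsto\theta+f(\theta)$. Players who believe that their opponent follows $f$ face the losses
$$V_1[f](\theta)=L^1\big(\theta_1,\theta_2+f_2(\theta)\big),\qquad V_2[f](\theta)=L^2\big(\theta_1+f_1(\theta),\theta_2\big).$$
At look-ahead rate $\alpha>0$, they respond with the rule
$$(Tf)_i=-\alpha\nabla_iV_i[f].$$
The gradient acts on the opponent's update as well. This is what we call steering.

**Consistency.** A rule is *consistent* on a region $\Theta$ if it is continuous on $\Theta$ and $f=Tf$ holds in its interior. We impose no bound on its size and no further regularity. For a Lipschitz rule, the residual $R=f-Tf$ exists almost everywhere. The *consistency loss*, which COLA minimizes, is
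$$\mathcal C(f)=\mathbb E_{\theta\sim\mathrm{Unif}(\Theta)}\big[\|R_1(\theta)\|_2+\|R_2(\theta)\|_2\big].$$

## 3 Level-$k$ reasoning

A level-$0$ agent stands still, and each higher level responds to the one below:
$$f^0=0,\qquad f^{k+1}=Tf^k.$$
Level $1$ is simultaneous gradient descent, level $2$ is LOLA, and later levels are higher-order LOLA. The residual of level $k$ is $f^k-f^{k+1}$.

For $r\ge0$, let $\Theta_r=\{\theta+z:\theta\in\Theta,\ z\in\mathbb C^d,\ \|z_1\|_2\le r,\ \|z_2\|_2\le r\}$.

**Assumption 1** (Analyticity). *Both losses extend holomorphically to a neighborhood of $\Theta_{2\rho}$, and $\|\nabla_jL^i\|_2\le G$ on $\Theta_{2\rho}$ for all $i,j$.*

Every real-analytic game satisfies this on a compact region, for some $\rho,G>0$.

**Theorem 3** (Near-consistency of level-$k$ thinkers). *Under Assumption 1, for $1\le k\le\rho/(2\alpha G)$ and $i=1,2$,*
$$\sup_\Theta\|f^k_i-(Tf^k)_i\|_2\le\alpha G\Big(\frac{\alpha Gk}{\rho}\Big)^k.$$
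*In particular, if $k=\lfloor\rho/(e\alpha G)\rfloor\ge1$, then $\mathcal C(f^k)\le2e\alpha G\exp\big(-\rho/(e\alpha G)\big)$.*

The proof shows that $T$ multiplies the distance between two beliefs by at most $\alpha G/\delta$, provided we give up a margin $\delta$ of the complex domain. With $k$ levels, each can have a margin of $\rho/k$. All proofs are in Appendix A.

Quadratic games hide this effect. There $T$ maps affine rules to affine rules, and the new coefficients are $\alpha$ times a polynomial in the old ones. For small $\alpha$ this is a contraction on the unit ball of coefficients, so the hierarchy converges to a consistent rule. A polynomial counterexample at all small rates must therefore have degree at least three.

## 4 Consistent reasoning

Theorem 3 leaves a small error. We now give a condition under which a level-$k$ rule can be corrected to an exact solution. Analyticity is not needed.

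**Definition 1** (Alignment). *A game is aligned on a compact set $\Theta$ if there is a smooth $\varphi:\mathbb R^d\to\mathbb R$ such that, on $\Theta$,*
$$\langle\nabla_2L^1,\nabla_2\varphi\rangle>0>\langle\nabla_1L^2,\nabla_1\varphi\rangle.$$

**Theorem 4** (Existence under alignment). *Suppose the game is aligned on $\Theta$. For all integers $k,m\ge1$ there are $\alpha_0,C>0$ with the following property. For every $\alpha\le\alpha_0$, some $C^m$ rule $f$ is consistent on a neighborhood of $\Theta$ and satisfies*
$$\|f-f^k\|_{C^m(\Theta)}\le C\alpha^{k+1}.$$

Alignment is preserved by $C^1$-small changes of the losses. It holds in the following cases.

- **Locally.** Near any point $\theta^*$ where both steering gradients are nonzero, take $\varphi=\langle\nabla_2L^1(\theta^*),\theta_2\rangle-\langle\nabla_1L^2(\theta^*),\theta_1\rangle$.
- **Zero-sum games.** On any compact set where neither steering gradient vanishes, take $\varphi=L^1$.
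- **Scalar parameters.** On any compact connected set where neither steering gradient vanishes, take $\varphi=\pm\theta_1\pm\theta_2$ with suitable signs.

The first case lets us describe the outcome of learning near a stable equilibrium. Define
$$\psi=\big(\nabla_1\langle\nabla_2L^1,\nabla_2L^2\rangle,\ \nabla_2\langle\nabla_1L^1,\nabla_1L^2\rangle\big).$$

**Corollary 1.** *Suppose $\xi(\theta^*)=0$, the Jacobian $H=\nabla\xi(\theta^*)$ satisfies $H+H^\top\succ0$, and both steering gradients are nonzero at $\theta^*$. Fix $k\ge2$. There is a ball around $\theta^*$ on which, for small $\alpha$, the dynamics of $f^k$ and of the consistent rule from Theorem 4 both converge linearly. The two limits are $O(\alpha^k)$ apart, and both equal*
$$\theta^*+\alpha H^{-1}\psi(\theta^*)+O(\alpha^2).$$

Player $i$'s loss therefore changes by $\alpha\langle\nabla L^i,H^{-1}\psi\rangle+O(\alpha^2)$. This parallels Zhu et al. [2025]: steering moves the equilibrium, and further depth leaves it unchanged to leading order.

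## 5 Games without consistent rules

We turn to regions where a steering gradient vanishes. Local solutions can then fail to extend to the whole region.

### 5.1 A floor on the consistency loss

In game (1), $\varphi=y-x$ satisfies the inequalities of Definition 1 strictly inside $[-1,1]^2$ and weakly on its boundary. So each compact subset of the open square has a consistent rule for small $\alpha$. The closed square has none.

**Theorem 5** (Optimal consistency loss). *Consider game (1) on $\Theta=[-1,1]^2$.*

*(a) For every $\alpha>0$, no rule is consistent on $\Theta$, and every Lipschitz rule satisfies*
$$\mathcal C(f)\ge\frac{\pi^2}{4\sqrt2\,\alpha^3\sinh^2(\pi/2\alpha)}\ge\frac{\pi^2}{\sqrt2}\,\alpha^{-3}e^{-\pi/\alpha}.$$

*(b) For $\alpha\le1$ and $k=2\lfloor\pi/2\alpha\rfloor-2$,*
$$\mathcal C(f^k)\le\frac{\pi^5e^4}{8}\,\alpha^{-3}e^{-\pi/\alpha}.$$

*(c) For every $\alpha>0$, the sequence $(f^k(x,y))_k$ is unbounded at every point of $(-1,1)^2$.*

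Reasoning to a depth of about $\pi/\alpha$ is thus optimal among all Lipschitz rules, up to a constant factor. Part (c) shows that infinite-order LOLA can be undefined at every rate, even on regions that have a consistent rule.

For intuition, put $x=\tanh u$ and $y=\tanh v$. Consistency says that $w=(1-x^2)(1-y^2)f_1$ solves a Klein–Gordon equation, $w-\alpha^2\partial_u\partial_vw=\text{source}$. If $f$ is bounded, $w$ decays exponentially. The source must then have no component at the resonant frequency $(1/\alpha,-1/\alpha)$. That component is exponentially small, but it is not zero.

The same mechanism operates in games of the form
$$L^1=p_1(x)+q_1(x)\,y,\qquad L^2=p_2(y)+q_2(y)\,x.\tag{2}$$
Here $V_i[f]$ equals its first-order expansion in $f$, so the conclusions also apply to the Taylor version of LOLA. A *cell* is a closed rectangle $I\times J$, where $I$ runs between consecutive simple zeros of $q_1$ and $J$ between consecutive simple zeros of $q_2$.

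**Proposition 6** (Cells typically obstruct consistency). *Suppose a game of the form (2) has a cell. For almost every $(t_1,t_2)\in\mathbb R^2$, the game $(L^1+t_1x,\ L^2+t_2y)$ has no consistent rule on that cell for any $\alpha>0$.*

### 5.2 Non-existence in the presence of favorable structure

A game is *strongly monotone* if the symmetric part of $\nabla\xi$ is uniformly positive definite. It is *zero-sum* if $L^2=-L^1$, and *of common interest* if $L^2=L^1$.

**Theorem 7** (Local non-existence). *Each of these three classes contains a smooth game with bounded Hessians in which, for every $\alpha>0$, no rule is consistent on any neighborhood of the origin. In the strongly monotone game, the origin is the unique Nash equilibrium.*

In the strongly monotone game, gradient descent with a small step converges globally at a linear rate. Both steering gradients vanish at its equilibrium, so that hypothesis of Corollary 1 cannot be removed.

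## 6 Examples

We evaluate the results on two benchmarks of Willi et al. [2022] and on game (1). Let $\sigma$ be the logistic function.

**Ultimatum game.** The losses are $L^1=-5\sigma(x)-8(1-\sigma(x))\sigma(y)$ and $L^2=-5\sigma(x)-2(1-\sigma(x))\sigma(y)$. Both steering gradients are negative everywhere, so $\varphi=x-y$ shows alignment. For small $\alpha$, an exactly consistent rule exists on the whole training region $[-7,7]^2$.

**Matching pennies.** Up to sign, $L^1=-L^2=\tanh(x/2)\tanh(y/2)$. Assumption 1 holds with $\Theta=\mathbb R^2$, so a finite level has an exponentially small residual on the whole plane. Theorem 4 gives exact rules on compact sets that avoid the axes.

**Size of the floor.** The first bound in Theorem 5(a) is about $0.33$ at $\alpha=1$, $0.10$ at $\alpha=0.5$, and $1.6\cdot10^{-10}$ at $\alpha=0.1$. A very small training loss therefore does not show that a solution exists.

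## 7 Conclusion

Consistent rules for mutual opponent shaping do not exist in general, and lowering the look-ahead rate does not restore them. They do exist on aligned regions. In analytic games a finite depth of reasoning comes exponentially close, and no method can guarantee better than exponential accuracy.

We do not claim that alignment is necessary for existence. Our counterexamples have steering gradients with specially placed zeros, and they do not decide what happens for a generic smooth game on a non-aligned region. Our zero-sum example is not convex–concave, so existence in that class also remains open.

## A Proofs

### A.1 Auxiliary results

**Lemma 8.** *For every $k\ge0$, both $f^{k+1}-f^k$ and $V_i[f^{k+1}]-V_i[f^k]$ equal $\alpha^{k+1}$ times a smooth function of $(\theta,\alpha)\in\mathbb R^d\times\mathbb R$.*

*Proof.* Each $f^k$ is smooth in $(\theta,\alpha)$, and $f^1-f^0=-\alpha\xi$. If the claim holds for $f^{k+1}-f^k$, the fundamental theorem of calculus gives it for $V_i[f^{k+1}]-V_i[f^k]$. Applying $-\alpha\nabla_i$ gives it for $f^{k+2}-f^{k+1}$. ∎

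**Lemma 9.** *On a flat torus $\mathbb T^d$, let $A_1,A_2$ be smooth vector fields and $c_1,c_2$ smooth positive functions. Let $s\ge d+3$ be an integer. There is $\lambda>0$, depending only on these data, with the following property. For any smooth real functions $N_1,N_2$ on $\mathbb T^d\times\mathbb R\times\mathbb R^d\times[0,1]$ and all sufficiently small $\alpha>0$, the system*
$$\begin{aligned}A_1\cdot\nabla z_1+\lambda c_1z_1-z_2/\alpha&=\alpha N_1(\theta,z_1,\nabla z_1,\alpha),\\A_2\cdot\nabla z_2+\lambda c_2z_2+z_1/\alpha&=\alpha N_2(\theta,z_2,\nabla z_2,\alpha)\end{aligned}\tag{3}$$
*has a real solution with Sobolev norm $\|z\|_{H^s}\le1$.*

*Proof.* **An inner product.** Let $c_0>0$ be a lower bound for $c_1$ and $c_2$. By the Leibniz rule and interpolation, every smooth scalar $w$ satisfies
$$\langle c_iw,w\rangle_{H^s}\ge c_0\|w\|_{H^s}^2-C\|w\|_{H^s}\|w\|_{H^{s-1}}\ge\tfrac{c_0}2\|w\|_{H^s}^2-C'\|w\|_{L^2}^2.$$
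Set $\langle\cdot,\cdot\rangle_*=\langle\cdot,\cdot\rangle_{H^s}+(2C'/c_0)\langle\cdot,\cdot\rangle_{L^2}$. Then $\langle c_iw,w\rangle_*\ge\frac{c_0}2\|w\|_*^2$.

**First-order terms.** We claim that for any smooth $N(\theta,w,\mathbf p)$ and any smooth scalar $w$ with $\|w\|_*\le1$,
$$|\langle N(\cdot,w,\nabla w),w\rangle_*|\le C_N,\tag{4}$$
where $C_N$ depends on $N$ only through its $C^s$ norm on a fixed compact set.

Since $s/2+1<s-d/2$, Sobolev embedding bounds all derivatives of $w$ of order at most $s/2+1$ in $L^\infty$. For $|\beta|\le s$, expand $\partial^\beta[N(\theta,w,\nabla w)]$ by the chain rule. Each term is a bounded derivative of $N$ times a product of factors $\partial^\gamma w$ or $\partial^\gamma\nabla w$, whose orders $|\gamma|$ sum to at most $s$. At most one factor has $|\gamma|>s/2$, and the others are bounded in $L^\infty$. So the term is bounded in $L^2$ unless it contains $s+1$ derivatives of $w$.

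The exceptional terms occur for $|\beta|=s$ and add up to $\nabla_{\mathbf p}N\cdot\nabla\partial^\beta w$. Their pairing with $\partial^\beta w$ equals
$$-\tfrac12\int\operatorname{div}\big[\nabla_{\mathbf p}N(\theta,w,\nabla w)\big]\,(\partial^\beta w)^2.$$
This is bounded because $w$ is bounded in $C^2$, which proves (4).

**Solving the system.** Let $\mathcal F(z)$ be the left side of (3) minus the right side. Take a smooth pair $z$ with $\|z_1\|_*^2+\|z_2\|_*^2=1$. The two terms with $1/\alpha$ cancel in $\langle\mathcal F(z),z\rangle_*$. Applying (4) to $A_i\cdot\mathbf p$ and to $N_i$ gives
$$\langle\mathcal F(z),z\rangle_*\ge\lambda c_0/2-C_1-\alpha C_2,$$
where $C_1$ does not depend on $\lambda$ or $N_i$, and $C_2$ is uniform in $\alpha\le1$. Choose $\lambda=2(C_1+2)/c_0$. For $\alpha\le\min(1,1/C_2)$, the right side is positive.

Let $\Pi_n$ be the projection onto trigonometric polynomials of degree at most $n$. It is orthogonal for $\langle\cdot,\cdot\rangle_*$. Hence the continuous field $\Pi_n\mathcal F$ points outward on the unit sphere of this finite-dimensional space. By Brouwer's theorem it has a zero $z^n$ in the unit ball. A subsequence converges to some $z$, weakly in $H^s$ and strongly in $C^1$. Along it, $\mathcal F(z^n)\to\mathcal F(z)$ uniformly, so every Fourier coefficient of $\mathcal F(z)$ vanishes. ∎

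For a cell $I\times J$, choose functions $u$ and $v$ on the open intervals with $u'=1/q_1$ and $v'=1/q_2$. Since the zeros are simple,
$$|u(x)|\le C\big(1+|\log\operatorname{dist}(x,\partial I)|\big).\tag{5}$$
Thus $M_I(\lambda)=\int_Ie^{\lambda u}dx$ is holomorphic on a strip around the imaginary axis, and $M_I(0)>0$. The same holds for $v$ and $M_J$. We write $\mathrm i=\sqrt{-1}$.

**Lemma 10.** *Consider a game (2) with a cell $I\times J$. Let $\omega,\nu>0$ satisfy $\alpha^2\omega\nu=1$, and put $E=e^{\mathrm i(\omega u(x)-\nu v(y))}$. If $f$ is Lipschitz on the cell, or consistent on it, then*
$$\iint_{I\times J}(R_1+\mathrm i\alpha\omega R_2)E=-\iint_{I\times J}\big[x-\alpha p_1'(x)+\mathrm i\alpha\omega\big(y-\alpha p_2'(y)\big)\big]E.\tag{6}$$

*Proof.* Put $X=x+f_1$ and $Y=y+f_2$. Then
$$R_1=X+\alpha\partial_x(q_1Y)-(x-\alpha p_1'),\qquad R_2=Y+\alpha\partial_y(q_2X)-(y-\alpha p_2').$$
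Under either hypothesis, $X$ and $Y$ are bounded, $q_1Y$ is Lipschitz in $x$, and $q_2X$ is Lipschitz in $y$. Integrate by parts on smaller rectangles and pass to the limit. The boundary terms vanish because $|E|=1$ and $q_1,q_2$ vanish at the endpoints. We obtain
$$\iint\partial_x(q_1Y)E=-\mathrm i\omega\iint YE,\qquad\iint\partial_y(q_2X)E=\mathrm i\nu\iint XE.$$
On the left of (6), the coefficient of $\iint YE$ is therefore $-\mathrm i\alpha\omega+\mathrm i\alpha\omega=0$. The coefficient of $\iint XE$ is $1-\alpha^2\omega\nu=0$. What remains is the right side. ∎

### A.2 Proof of Theorem 3

Write $\|f\|_r=\max_i\sup_{\Theta_r}\|f_i\|_2$. We first bound the sensitivity of a single level.

**Lemma 11.** *Let $0<\delta\le r\le\rho$, and let $f,g$ be holomorphic near $\Theta_r$ with $\|f\|_r,\|g\|_r\le\rho$. Then $Tf$ and $Tg$ are holomorphic near $\Theta_r$, and*
$$\|Tf-Tg\|_{r-\delta}\le\frac{\alpha G}\delta\|f-g\|_r.$$

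*Proof.* For $\theta\in\Theta_r$, the segment from $(\theta_1,\theta_2+f_2(\theta))$ to $(\theta_1,\theta_2+g_2(\theta))$ lies in $\Theta_{2\rho}$. So $V_1[f]$ and $V_1[g]$ are holomorphic near $\Theta_r$, and they differ by at most $G\|f-g\|_r$ on $\Theta_r$. At a point of $\Theta_{r-\delta}$, apply Cauchy's estimate on a disc of radius $\delta$ in an arbitrary unit direction of $\mathbb C^{d_1}$. This gives $\|\nabla_1(V_1[f]-V_1[g])\|_2\le G\|f-g\|_r/\delta$. The second player is symmetric. ∎

Set $\delta=\rho/k$ and $c=\alpha G/\delta\le1/2$. We show by induction that
$$\|f^{j+1}-f^j\|_{\rho-j\delta}\le\alpha Gc^j,\qquad 0\le j\le k.$$
For $j=0$ this follows from Assumption 1. Suppose it holds up to some $j<k$. Summing the increments bounds $f^j$ and $f^{j+1}$ by $2\alpha G\le\rho$ on $\Theta_{\rho-j\delta}$. Lemma 11 then gives the claim for $j+1$.

The case $j=k$ is the first assertion. For $k=\lfloor\rho/(e\alpha G)\rfloor$ we have $c\le1/e$ and $e^{-k}\le e\cdot\exp(-\rho/(e\alpha G))$, which gives the second. ∎

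### A.3 Proof of Theorem 4

We look for scalar functions $z_1,z_2$ such that the rule
$$f_i=f_i^{k+2}-\alpha^{k+1}g_i,\qquad g_i=\nabla_i(e^{\lambda\varphi}z_i),$$
is consistent. Since $f^{k+2}=Tf^{k+1}$, we have $f_i=-\alpha\nabla_i\big(V_i[f^{k+1}]+\alpha^ke^{\lambda\varphi}z_i\big)$. It therefore suffices to solve, near $\Theta$,
$$\alpha^ke^{\lambda\varphi}z_i=V_i[f]-V_i[f^{k+1}],\qquad i=1,2.\tag{7}$$

For $i=1$, the right side equals
$$V_1[f^{k+2}]-V_1[f^{k+1}]-\alpha^{k+1}\Big\langle\int_0^1\nabla_2L^1\big(\theta_1,\theta_2+f_2^{k+2}-t\alpha^{k+1}g_2\big)\,dt,\ g_2\Big\rangle.$$
By Lemma 8, the first difference is $\alpha^{k+2}$ times a smooth function. The integral is smooth in $(\theta,g_2,\alpha)$ and equals $\nabla_2L^1(\theta)$ at $\alpha=0$. The same reasoning applies to $i=2$. So there are smooth functions $Q_1,Q_2$ for which (7) reads
$$\begin{aligned}\alpha^ke^{\lambda\varphi}z_1&=-\alpha^{k+1}\langle\nabla_2L^1,g_2\rangle+\alpha^{k+2}Q_1(\theta,g_2,\alpha),\\\alpha^ke^{\lambda\varphi}z_2&=-\alpha^{k+1}\langle\nabla_1L^2,g_1\rangle+\alpha^{k+2}Q_2(\theta,g_1,\alpha).\end{aligned}$$

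Substitute $g_i=e^{\lambda\varphi}(\nabla_iz_i+\lambda z_i\nabla_i\varphi)$ and divide by $\alpha^{k+1}e^{\lambda\varphi}$. Negate the second equation and list it first. The result is system (3), with
$$A_1=(-\nabla_1L^2,0),\quad A_2=(0,\nabla_2L^1),\quad c_i=A_i\cdot\nabla\varphi,\quad N_1=-e^{-\lambda\varphi}Q_2,\quad N_2=e^{-\lambda\varphi}Q_1.$$
Alignment says exactly that $c_1,c_2>0$ on $\Theta$.

Take a smooth cutoff $0\le\chi\le1$ that equals $1$ near $\Theta$ and has compact support in $\{c_1>0,\ c_2>0\}$. Replace $A_i,N_i,c_i$ by $\chi A_i$, $\chi N_i$ and $\chi c_i+1-\chi$. Extend them periodically from a cube that contains the support of $\chi$ in its interior.

Apply Lemma 9 with $s=d+m+3$. Its $\lambda$ does not depend on the $N_i$, so it is harmless that the $N_i$ depend on $\lambda$. For small $\alpha$ we obtain a solution $z$ that is bounded in $C^{m+1}$, uniformly in $\alpha$. It solves (7) where $\chi=1$. Finally, Lemma 8 gives
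$$f-f^k=(f^{k+2}-f^k)-\alpha^{k+1}g=O(\alpha^{k+1})\quad\text{in }C^m(\Theta).\qquad∎$$

### A.4 Proof of Corollary 1

Choose a closed ball $B$ centered at $\theta^*$ on which the game is aligned and the symmetric part of $\nabla\xi$ is at least $\gamma I$, for some $\gamma>0$. Taylor expansion gives $f^2=-\alpha\xi+\alpha^2\psi+O(\alpha^3)$ in $C^1(B)$. By Lemma 8 and Theorem 4, the same expansion holds for $f^k$ and for the consistent rule $f$.

For either rule, the update map has Jacobian $I-\alpha\nabla\xi+O(\alpha^2)$. Its Euclidean operator norm is at most $1-\alpha\gamma/2$ for small $\alpha$. The map moves $\theta^*$ by $O(\alpha^2)$. It is therefore a contraction of $B$ into itself, with a fixed point $\bar\theta=\theta^*+O(\alpha)$.

At this point $\xi(\bar\theta)=\alpha\psi(\bar\theta)+O(\alpha^2)$, so $H(\bar\theta-\theta^*)=\alpha\psi(\theta^*)+O(\alpha^2)$. The fixed points of the two contractions are at most $\frac2{\alpha\gamma}\sup_B\|f-f^k\|_2=O(\alpha^k)$ apart. ∎

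### A.5 Proof of Theorem 5

**Part (a).** For later use, consider the more general game
$$L^1=\tfrac{\mu_1}2x^2+(\epsilon^2-x^2)y,\qquad L^2=\tfrac{\mu_2}2y^2+(\epsilon^2-y^2)x\tag{8}$$
on its cell $[-\epsilon,\epsilon]^2$. Take $u(x)=\epsilon^{-1}\operatorname{artanh}(x/\epsilon)$, the same function for $v$, and $\omega=\nu=1/\alpha$. The classical integral $\int_{\mathbb R}e^{\mathrm iat}\operatorname{sech}^2t\,dt=\pi a/\sinh(\pi a/2)$ gives
$$M:=\int_{-\epsilon}^\epsilon e^{\pm\mathrm iu/\alpha}dx=\frac{\pi}{\alpha\sinh(\pi/2\alpha\epsilon)}>0.$$
Since $x=-q_1'/2$, integration by parts gives $\int xe^{\pm\mathrm iu/\alpha}dx=\pm\mathrm iM/(2\alpha)$. Hence (6) becomes
$$\iint(R_1+\mathrm iR_2)E=-\frac{M^2}{2\alpha}\big[(1-\alpha\mu_2)+\mathrm i(1-\alpha\mu_1)\big].\tag{9}$$

Now let $\mu_1=\mu_2=0$ and $\epsilon=1$. The right side has modulus $M^2/(\sqrt2\alpha)>0$, which excludes $R=0$. The left side has modulus at most $4\,\mathcal C(f)$. This proves the first inequality, and $\sinh t\le e^t/2$ gives the second.

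**Part (b).** The increments $D^k=f^{k+1}-f^k$ satisfy $D^0_1=D^0_2=2\alpha xy$ and
$$D_1^{k+1}=-\alpha\partial_x\big((1-x^2)D_2^k\big),\qquad D_2^{k+1}=-\alpha\partial_y\big((1-y^2)D_1^k\big).$$
Define $P_1(x)=x$ and $P_{m+1}=((1-x^2)P_m)'$. Then
$$D_1^{2m-2}=D_2^{2m-2}=2\alpha^{2m-1}P_m(x)P_m(y).\tag{10}$$
Put $S=\operatorname{sech}^2$ and $x=\tanh t$. Since $\frac d{dt}=(1-x^2)\frac d{dx}$, induction gives $(1-x^2)P_m(x)=-\frac12S^{(m)}(t)$. Hence $\int_{-1}^1|P_m|=\frac12\|S^{(m)}\|_{L^1}$, and
$$\mathcal C(f^{2m-2})=\tfrac14\alpha^{2m-1}\|S^{(m)}\|_{L^1}^2.$$

Let $h_j=\pi(j+\frac12)$. The partial fraction expansion $S(t)=-\sum_{j\in\mathbb Z}(t-\mathrm ih_j)^{-2}$ gives $\sum_jh_j^{-2}=S(0)=1$ and
$$S^{(m)}(t)=(-1)^{m+1}(m+1)!\sum_j(t-\mathrm ih_j)^{-m-2}.\tag{11}$$
Substituting $t=|h_j|\tan\phi$ and using $\cos\phi\le e^{-\phi^2/2}$ on $[-\pi/2,\pi/2]$,
$$\int_{\mathbb R}|t-\mathrm ih_j|^{-m-2}dt=|h_j|^{-m-1}\int_{-\pi/2}^{\pi/2}\cos^m\phi\,d\phi\le|h_j|^{-m-1}\sqrt{2\pi/m}.$$
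As $|h_j|\ge\pi/2$, we get $\|S^{(m)}\|_{L^1}\le(m+1)!\,(2/\pi)^{m-1}\sqrt{2\pi/m}$.

Take $m=\lfloor\pi/2\alpha\rfloor\ge1$. Using $(m+1)!\le2m\cdot e\sqrt m\,(m/e)^m$ and $2\alpha m/\pi\le1$, we find $\alpha^m\|S^{(m)}\|_{L^1}\le\pi e\sqrt{2\pi}\,me^{-m}$. Therefore
$$\mathcal C(f^{2m-2})\le\frac{\pi^3e^2}{2\alpha}m^2e^{-2m}\le\frac{\pi^5e^4}8\alpha^{-3}e^{-\pi/\alpha}.$$

**Part (c).** Fix $x=\tanh t$ and write $t-\mathrm i\pi/2=\varrho e^{\mathrm i\phi}$. The two nearest poles contribute $2\varrho^{-m-2}\cos((m+2)\phi)$ to the sum in (11). The others contribute $o(\varrho^{-m})$ as $m\to\infty$. Let $\phi'$ be the corresponding angle for $y$.

Rotations of the two-dimensional torus are recurrent. So for infinitely many $m$, both $\cos((m+2)\phi)$ and $\cos((m+2)\phi')$ exceed $1/2$. For large such $m$, (10) gives $|D_1^{2m-2}(x,y)|\ge c^m(m!)^2$, where $c=c(x,y,\alpha)>0$. The increments are unbounded, and hence so is the sequence. ∎

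### A.6 Proof of Proposition 6

Suppose the tilted game has a consistent rule on the cell at rate $\alpha$. For every $\omega>0$, Lemma 10 gives
$$\alpha\,(t_1+\mathrm i\alpha\omega t_2)\,Z(\alpha,\omega)=\Gamma(\alpha,\omega),\qquad Z(\alpha,\omega)=M_I(\mathrm i\omega)\,M_J\Big(\frac{-\mathrm i}{\alpha^2\omega}\Big),$$
where $-\Gamma$ is the right side of (6) for the untilted game. By (5), $Z$ and $\Gamma$ are smooth in $\alpha$.

The zeros of $M_I$ and $M_J$ are isolated. So for each $\alpha$, some rational $\omega>0$ has $Z(\alpha,\omega)\ne0$. For a fixed $\omega$, the real and imaginary parts of the identity express $(t_1,t_2)$ as a smooth function of $\alpha$ on the open set where $Z\ne0$. Every tilt that admits a consistent rule at some rate therefore lies on one of countably many smooth curves. Their union has measure zero. ∎

### A.7 Proof of Theorem 7

**Strongly monotone games.** Let $\theta_1=(x,\bar x)$ and $\theta_2=(y,\bar y)$. Take a smooth, compactly supported $\eta$ on $\mathbb R^4$ that equals $1$ near the origin, and set
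$$L^1=\tfrac12\|\theta_1\|_2^2+\eta(\theta/\delta)(\bar x^2-x^2)y,\qquad L^2=\|\theta_2\|_2^2+\eta(\theta/\delta)(\bar y^2-y^2)x.$$
Each coupling term is $\delta^3$ times a fixed compactly supported function of $\theta/\delta$, so its Hessian is uniformly $O(\delta)$. For small $\delta$, the game is strongly monotone with bounded Hessians. Since $\xi(0)=0$, the origin is its unique Nash equilibrium.

Suppose $f$ is consistent near the origin. We have $|L^i(\theta)|\le C\|\theta_i\|_2^2$ everywhere, so the same bound holds for $V_i[f]$. Hence $f(0)=0$. By continuity, for $\theta$ near the origin both look-ahead points lie where the cutoff equals $1$.

Restrict to the slice $\bar x=\bar y=\epsilon$, with $\epsilon$ small. The first coordinates of $f_1$ and $f_2$ then form a consistent rule on $[-\epsilon,\epsilon]^2$ for game (8) with $\mu_1=1$ and $\mu_2=2$. By (9), this requires $1-\alpha=1-2\alpha=0$, which is impossible.

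**Zero-sum and common-interest games.** The two players evaluate their losses at different look-ahead points, so a single function can present them with different games. Choose smooth functions as follows.

- $\zeta$ has compact support, and $\zeta(y)=y$ on $[-1,1]$.
- $\kappa$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$.
- For $n\ge1$, $a_n$ has compact support in $(-\frac1n,-\frac1{n+1})$ and has two consecutive simple zeros.
- For $n\ge1$, $b_n\ge0$ is not identically zero and has compact support in $(\frac1{n+1},\frac1n)$.

Scale $a_n$ and $b_n$ so that $a_n(x)\zeta(y)$ and $\kappa(nx)b_n(y)$ have $C^n$ norm at most $2^{-n}$. Define
$$L(x,y)=-x+\sum_{n\ge1}a_n(x)\zeta(y)+\sum_{n\ge1}\kappa(nx)b_n(y).$$
Let $L^1=L$ and $L^2=\varsigma L$, where $\varsigma=-1$ or $\varsigma=1$. All derivatives of $L+x$ are bounded. Each summand vanishes near $x=0$, so $|L(x,y)+x|\le Cx^2$.

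Suppose $f$ is consistent near the origin. The last bound gives $f_1(0,y)=\alpha$. It follows that $f_2(0,0)=-\varsigma\alpha\,\partial_yL(\alpha,0)=0$. By continuity, $x+f_1>\alpha/2$ and $|y+f_2|<1$ on some open square around the origin.

Let $I$ be the interval between the two chosen zeros of $a_n$, and let $J=[\frac1{n+1},\frac1n]$. Take $n\ge2/\alpha$ so large that $I\times J$ lies in this square. On $I\times J$,
$$V_1[f]=-x+a_n(x)(y+f_2),\qquad V_2[f]=\varsigma\big(-x-f_1+b_n(y)\big).$$
Consistency therefore reads
$$f_1=\alpha-\alpha\partial_x\big(a_n(x)(y+f_2)\big),\qquad f_2=\varsigma\alpha\big(\partial_yf_1-b_n'\big).$$
In particular, $\partial_yf_1$ exists and is continuous.

Let $u'=1/a_n$ inside $I$, and define
$$\hat f_i(\lambda,y)=\frac1{M_I(\lambda)}\int_If_i(x,y)e^{\lambda u(x)}dx.$$
By (5), this is holomorphic in $\lambda$ on a small disc around $0$. For such $\lambda$, $a_ne^{\lambda u}$ tends to zero at both ends of $I$. Integrating by parts gives
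$$\hat f_1=\alpha+\alpha\lambda(y+\hat f_2),\qquad\hat f_2=\varsigma\alpha(\partial_y\hat f_1-b_n').$$
Put $\tau=\varsigma\alpha^2\lambda$ and $K(\tau,y)=\hat f_2-\tau$. For $\tau\ne0$, the first identity shows that $K$ is $C^1$ in $y$. Together the two identities give
$$K-\tau\,\partial_yK=-\varsigma\alpha\,b_n'.\tag{12}$$

Let $y_0$ be an endpoint of $J$. Choose $y_1\in J$, $y_1\ne y_0$, so close to it that $b_n$ vanishes between them. By (12),
$$K(\tau,y_1)=e^{(y_1-y_0)/\tau}K(\tau,y_0).$$
Both values of $K$ are holomorphic at $\tau=0$, whereas the exponential has an essential singularity there. This forces $K(\cdot,y_0)\equiv0$. So $K$ vanishes at both endpoints of $J$.

Finally, take a small real $\tau\ne0$, multiply (12) by $e^{-y/\tau}$, and integrate over $J$. The left side is $-\tau\,\partial_y(Ke^{-y/\tau})$ and integrates to zero. Hence
$$0=\int_Jb_n'(y)e^{-y/\tau}dy=\frac1\tau\int_Jb_n(y)e^{-y/\tau}dy.$$
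This is impossible, because $b_n$ is nonnegative and not identically zero. ∎
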